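# Causal Conclusions that Flip One Edge at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The causal flipping theorem of Kelly and Mayo-Wilson says that a consistent method for orienting a causal edge can be forced to retract its conclusion once for each isolated variable in the network. Its proof rebuilds the network for every flip, and it relies on the Verma–Pearl theorem and on Chickering's theorem. We give a short proof that invokes neither. We delete some edges from one complete graph and put them back in an order that changes the correct answer at every step. The argument yields two retractions for each spare variable, allows any prescribed sequence of orientations, and weakens isolation to a single independence assumption. The application to linear Gaussian and discrete networks is also proved in full.

## 1 Introduction

Causal discovery methods can converge to the truth without being reliable at any given sample size (Robins et al. 2003). Kelly and Mayo-Wilson (2010) showed how indirect the convergence may have to be. If linear Gaussian or discrete networks are possible, then any consistent method can be led to conclude that $X$ causes $Y$, later that $Y$ causes $X$, and so on, each time with high chance and all under one sampling distribution. Their **causal flipping theorem** obtains $k$ retractions from $k$ isolated variables.

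In this paper, we give a simpler proof of that theorem. Suppose that the pair $(X,Y)$ is independent of $(Z_1,\ldots,Z_m)$. Take the complete graph in the order $Z_1,\ldots,Z_m,X,Y$, followed by all remaining variables, and delete the $2m$ edges from the $Z$'s to $X$ and $Y$. Now restore those edges singly, first the two from $Z_1$, then the two from $Z_2$, and so forth. Whenever $X$ and $Y$ have the same $Z$'s as parents, the model is symmetric in $X$ and $Y$, so the edge between them may be drawn either way. Giving its head one more parent creates a collision that fixes its direction. Thus every restored edge changes the answer (figure 1).

| Edge restored | none | $Z_1\to Y$ | $Z_1\to X$ | $Z_2\to X$ | $Z_2\to Y$ |
|---|---|---|---|---|---|
| Correct answer | $X-Y$ | $X\to Y$ | $X-Y$ | $X\leftarrow Y$ | $X-Y$ |

Figure 1: Four Retractions from Two Spare Variables

We owe two ideas to Kelly and Mayo-Wilson: orienting the edge by a collision with a spare variable, and passing from nested neighborhoods to retractions. Theirs is the only earlier proof of the theorem that we know. The closest related result is that of Schulte et al. (2007), who show that learning the *entire* pattern from dependency data costs one mind change per possible edge. Here every new edge must change the answer about one *fixed* pair of variables. For the general connection between topology and statistical learning, see (Genin and Kelly 2017).

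## 2 Questions, Methods, and Retractions

We use the framework of Kelly and Mayo-Wilson. A **question** partitions a set $\mathbf P$ of probability measures into countably many **answers**, and $\mathbf T_p$ denotes the answer containing $p$. A **method** $M$ is a measurable map from finite i.i.d. samples to answers. It is **consistent** if $p^n(M=\mathbf T_p)\to1$ for every $p\in\mathbf P$. Its **retractions in chance** add up all decreases in the chance of producing an answer:

$$
r(M,p)=\sum_{n>0}\sum_{\mathbf T}\max\{0,\;p^{n-1}(M=\mathbf T)-p^n(M=\mathbf T)\},
\qquad r(M)=\sup_{p\in\mathbf P}r(M,p).
$$

Give $\mathbf P$ the topology of the total variation distance $\rho$. Since $\rho(p^n,q^n)\le n\rho(p,q)$, each function $q\mapsto q^n(M=\mathbf T)$ is continuous. (Kelly and Mayo-Wilson speak of applying $\rho$ to infinite product measures. That puts distinct measures at distance one, so we apply it to single observations. Sections 4 and 5 use only the continuity just noted, which holds under either convention.)

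## 3 Causal Patterns and Collisions

Let $\mathcal V$ be a finite set of variables, and consider measures with joint densities over $\mathcal V$. We assume that each variable admits two densities with disjoint supports, as do real variables and discrete variables with at least two values.

A measure is **Markov** for a directed acyclic graph (DAG) $\mathcal G$ if each variable is independent of its non-descendants given its parents. Equivalently, its density is a product of conditional densities, one for each variable given its parents (Lauritzen 1996, theorem 3.27). Write $\mathrm{Mk}(\mathcal G)$ for the set of these measures. Adding edges can only enlarge it.

The **pattern** $Ip$ is the set of constraints $A\amalg B\mid\mathcal S$ that hold in $p$. Here $A,B$ are distinct variables, $\mathcal S$ is a set of other variables, and $\amalg$ denotes independence. The pattern $I\mathcal G$ consists of the constraints that hold throughout $\mathrm{Mk}(\mathcal G)$. The Markov condition can be checked by moving non-descendants into the conditioning set one at a time, so $p\in\mathrm{Mk}(\mathcal G)$ if and only if $I\mathcal G\subseteq Ip$. If $I\mathcal G=Ip$, then $p$ is **faithful** to $\mathcal G$.

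DAGs with the same pattern are **equivalent**. An arrow of $\mathcal G$ is **essential** if it occurs in every equivalent DAG. An **unshielded collision** is a configuration $Z\to Y\leftarrow X$ with $Z$ and $X$ non-adjacent.

We need one fact about these notions. It is the easy half of the theorem of Verma and Pearl (1990), and the familiar parity distribution gives a direct proof. The headed sets used below come from the characteristic imsets of Hemmecke et al. (2010), who read collisions off them in the same way.

**Proposition 1.** *Equivalent DAGs have the same adjacencies, and the arrows of an unshielded collision are essential.*

**Proof:** Call a set $\mathcal K$ of two or more variables **headed** in a DAG if one member, its head, is a child of all the others. Suppose that $\mathcal K$ is headed in $\mathcal G$ and that $I\mathcal H=I\mathcal G$. We show that $\mathcal K$ is headed in $\mathcal H$.

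Assign bits to the variables uniformly at random, subject to their sum over $\mathcal K$ being even. Draw each variable independently from one of two densities with disjoint supports, as selected by its bit. The resulting measure $\mu$ is Markov for $\mathcal G$, because the head's bit is a function of its parents and the other variables are mutually independent.

Let $B$ be the last member of $\mathcal K$ in a topological order of $\mathcal H$. Suppose that another member $A$ is not a parent of $B$ in $\mathcal H$. Then $I\mathcal H$ contains $A\amalg B\mid\mathcal S$, where $\mathcal S$ consists of the predecessors of $B$ other than $A$. But in $\mu$, given $\mathcal S$, the bits of $A$ and $B$ are fair and determine each other. That contradicts $I\mathcal H=I\mathcal G\subseteq I\mu$.

So equivalent DAGs have the same headed sets. The headed pairs are exactly the adjacent pairs. If $Z\to Y\leftarrow X$ is unshielded, then in every equivalent DAG the set $\{Z,X,Y\}$ is headed while $Z$ and $X$ are non-adjacent. Its head can only be $Y$. ⊣

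Fix distinct variables $X,Y$. From now on, $\mathbf P$ is a set of measures each faithful to some DAG. The **edge orientation question** $\Theta_{X,Y}$ has four answers:

- $\mathbf T_{X\to Y}$ or $\mathbf T_{X\leftarrow Y}$, if the indicated arrow is essential in that DAG;
- $\mathbf T_{X-Y}$, if $X$ and $Y$ are joined by an inessential arrow;
- $\mathbf T_{\neg(X-Y)}$, if they are non-adjacent.

The answer $\mathbf T_{\mathcal G}$ given by $\mathcal G$ depends only on $I\mathcal G$, so the question is well defined.

## 4 Approximation along a Chain

The set $\mathbf P$ is **dependency driven** if, whenever $I\mathcal H\subseteq I\mathcal G$, each member of $\mathbf P$ faithful to $\mathcal G$ is a limit of members faithful to $\mathcal H$. Call $\mathcal H$ **accessible** if each member of $\mathbf P\cap\mathrm{Mk}(\mathcal H)$ is a limit of members of $\mathbf P$ faithful to $\mathcal H$. Then $\mathbf P$ is dependency driven exactly when every DAG is accessible.

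The next proposition is Kelly and Mayo-Wilson's neighborhood argument, applied to a chain of graphs in place of a chain of answers.

**Proposition 2.** *Let $M$ be consistent for $\Theta_{X,Y}$. Let $p\in\mathbf P$, and let $\mathcal H_1,\ldots,\mathcal H_\ell$ be accessible DAGs with*

$$p\in\mathrm{Mk}(\mathcal H_1)\subseteq\cdots\subseteq\mathrm{Mk}(\mathcal H_\ell).$$

*Put $\mathbf T_0=\mathbf T_p$ and $\mathbf T_i=\mathbf T_{\mathcal H_i}$. For each open $\mathbf O\ni p$ and each $\delta>0$, there are $q\in\mathbf O$ and $n_0<\cdots<n_\ell$ such that $q^{n_i}(M=\mathbf T_i)>1-\delta$ for all $i$. If $\mathbf T_i\ne\mathbf T_{i+1}$ for $c$ values of $i$, then $r(M,q)\ge c(1-2\delta)$.*

**Proof:** Start with $p_0=p$ and $\mathbf O_0=\mathbf O$. Suppose that $p_i$ has answer $\mathbf T_i$ and lies in the open set $\mathbf O_i$. By consistency there is an $n_i$, larger than the sizes already chosen, for which $p_i$ lies in the open set

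$$\mathbf O_{i+1}=\{q\in\mathbf O_i:\ q^{n_i}(M=\mathbf T_i)>1-\delta\}.$$

If $i<\ell$, then $p_i\in\mathrm{Mk}(\mathcal H_{i+1})$, so we can choose $p_{i+1}\in\mathbf O_{i+1}$ faithful to $\mathcal H_{i+1}$. The last measure $q=p_\ell$ lies in all of these sets.

If $\mathbf T_i\neq\mathbf T_{i+1}$, then the chance in $q$ of producing $\mathbf T_i$ falls from above $1-\delta$ to below $\delta$ between $n_i$ and $n_{i+1}$. Add up these decreases. ⊣

## 5 The Flipping Theorem

We first prove a stronger statement, in which no variable needs to be isolated.

**Theorem 1.** *Let $M$ be consistent for $\Theta_{X,Y}$ over dependency driven $\mathbf P$. Let $Z_1,\ldots,Z_m$ be distinct variables other than $X,Y$, and suppose that $(X,Y)$ is independent of $(Z_1,\ldots,Z_m)$ in $p\in\mathbf P$. Choose any orientations $\mathbf R_1,\ldots,\mathbf R_m\in\{\mathbf T_{X\to Y},\mathbf T_{X\leftarrow Y}\}$. For each open $\mathbf O\ni p$ and each $\epsilon>0$, there is $q\in\mathbf O$ in which $M$ produces*

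$$\mathbf T_p,\ \mathbf T_{X-Y},\ \mathbf R_1,\ \mathbf T_{X-Y},\ \ldots,\ \mathbf R_m,\ \mathbf T_{X-Y}$$

*at increasing sample sizes, each with chance above $1-\epsilon$. Moreover $r(M,q)>2m-\epsilon$, and $r(M,q)>2m+1-\epsilon$ if $\mathbf T_p\ne\mathbf T_{X-Y}$.*

**Proof:** Take the complete DAG in the order $Z_1,\ldots,Z_m,X,Y$, followed by the remaining variables. For $0\le j\le m$, obtain $\mathcal C_j$ by deleting the edges from $Z_{j+1},\ldots,Z_m$ to $X$ and $Y$. By the chain rule, a density $f$ factors according to $\mathcal C_j$ if and only if, almost surely,

$$f(x,y\mid z_1,\ldots,z_m)=f(x,y\mid z_1,\ldots,z_j).\tag{$*$}$$

In particular, $p\in\mathrm{Mk}(\mathcal C_0)$. Let a prime denote the interchange of $X$ and $Y$ in a graph. Condition $(*)$ is symmetric in $X$ and $Y$, so $\mathrm{Mk}(\mathcal C_j')=\mathrm{Mk}(\mathcal C_j)$. Hence $\mathcal C_j$ has answer $\mathbf T_{X-Y}$.

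For $j\geq1$, let $\mathcal D_j$ be $\mathcal C_{j-1}$ with the edge $Z_j\to Y$ restored. The collision $Z_j\to Y\leftarrow X$ is unshielded. By proposition 1, $\mathcal D_j$ has answer $\mathbf T_{X\to Y}$, and $\mathcal D'_j$ has answer $\mathbf T_{X\leftarrow Y}$. Since $\mathcal C_{j-1}\subset\mathcal D_j\subset\mathcal C_j$, we have

$$\mathrm{Mk}(\mathcal C_{j-1})\subseteq\mathrm{Mk}(\mathcal D_j)\subseteq\mathrm{Mk}(\mathcal C_j),$$

and by symmetry the same holds with $\mathcal D_j'$ in the middle.

Let $\mathcal E_j$ be whichever of $\mathcal D_j,\mathcal D_j'$ has answer $\mathbf R_j$. Apply proposition 2 to $\mathcal C_0,\mathcal E_1,\mathcal C_1,\ldots,\mathcal E_m,\mathcal C_m$ with $\delta=\epsilon/(4m+3)$. ⊣

Alternating the $\mathbf R_j$ makes the arrow itself flip back and forth. Since $\mathbf O$ is arbitrary, $q$ can also mimic $p$ as closely as desired up to any given sample size, however strong the evidence for $\mathbf T_p$ is by then.

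A variable is **isolated** if it lies on no edge. We now recover theorem 2 of (Kelly and Mayo-Wilson 2010). Their proof treats the case in which $X$ and $Y$ are adjacent. Their statement also allows $X$ and $Y$ to be counted among the isolated variables. We cover that reading too, except for one degenerate case in which it is false.

**Theorem 2** (Causal Flipping). *Let $M$ be consistent for $\Theta_{X,Y}$ over dependency driven $\mathbf P$. Let $p\in\mathbf P$ be faithful to a DAG with at least $k$ isolated variables, and exclude the case $|\mathcal V|=k=2$. For each open $\mathbf O\ni p$ and each $\epsilon>0$, there is $q\in\mathbf O$ with $r(M,q)>k-\epsilon$. Hence $r(M)\ge k$.*

**Proof:** Each isolated variable contributes a separate factor to the density of $p$. So the isolated variables other than $X,Y$ can serve as the $Z$'s in theorem 1. If neither $X$ nor $Y$ is isolated, that gives $2m\ge2k$.

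Otherwise $\mathbf T_p=\mathbf T_{\neg(X-Y)}$, so the bound $2m+1$ applies. If just one of $X,Y$ is isolated, then $2m+1\ge m+1\ge k$. If both are, then *all* the other variables can serve as $Z$'s, and $2m+1=2|\mathcal V|-3\ge k$ outside the excluded case. ⊣

To see that the exclusion is necessary, let $X,Y$ take values in $\{0,1,2\}$. For $0\le t<1$, let $p_t$ put mass $t$ on $(2,2)$ and spread the rest uniformly on $\{0,1\}^2$. The variables are independent only at $t=0$, and $p_t\to p_0$ as $t\to0$, so this set of measures is dependency driven. Consider the method that answers $\mathbf T_{\neg(X-Y)}$ until it sees $(2,2)$, and $\mathbf T_{X-Y}$ thereafter. It is consistent. Its chance $(1-t)^n$ of giving the first answer never increases, so $r(M)\le1$.

## 6 Linear Gaussian and Discrete Networks

The proof of the flipping theorem is now complete. To apply it to the two standard model classes, Kelly and Mayo-Wilson refer to a technical report for the fact that those classes are dependency driven. Our proof needs only that $\mathcal C_j$, $\mathcal D_j$ and $\mathcal D'_j$ are accessible, and these graphs are simple enough to check by hand. The polynomial argument at the end is the standard one (Spirtes et al. 2000, Meek 1995). See (Boeken et al. 2026) for much more general results of that kind.

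**Proposition 3.** *Let $\mathbf P$ consist of the faithful nonsingular Gaussian measures over $\mathcal V$, or of the faithful measures on fixed finite ranges. Then $\mathcal C_j$, $\mathcal D_j$ and $\mathcal D_j'$ are accessible. Hence the conclusions of theorems 1 and 2 hold for $\mathbf P$.*

**Proof:** By symmetry, let $\mathcal H$ be $\mathcal C_j$ or $\mathcal D_j$. We first show that each constraint $A\amalg B\mid\mathcal S$ either belongs to $I\mathcal H$ or fails in some Gaussian (respectively, discrete) member of $\mathrm{Mk}(\mathcal H)$. Suppose that, up to interchanging $A$ and $B$, the graph contains one of the following paths, with $U\notin\mathcal S$ and $W\in\mathcal S$:

$$
\text{(i) } A\to B,\qquad
\text{(ii) } A\leftarrow U\to B,\qquad
\text{(iii) } A\to W\leftarrow B,\qquad
\text{(iv) } A\to W\leftarrow U\to B.
$$

Discard all edges off the path. In the Gaussian case, let each variable be the sum of its parents plus independent standard normal noise. The covariance of $A$ and $B$ given $\mathcal S$ is then $1$, $1$, $-1/3$ or $-1/3$, respectively. In the discrete case, let the parentless variables be independent fair bits, and let each other variable be the sum of its parents modulo 2. Given $\mathcal S$, the bits $A$ and $B$ are fair and determine each other. In both cases the constraint fails.

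Suppose instead that no such path exists. By (i), we may take $A\in\{X,Y\}$ and $B=Z_i$, a non-parent of $A$. By (iii), $\mathcal S\subseteq\{Z_1,\ldots,Z_m,X,Y\}$. By (ii), $\mathcal S$ contains every $Z$ that is a parent of $A$. If $\mathcal S$ contains $Z_1,\ldots,Z_j$, the constraint follows from $(*)$, which holds throughout $\mathrm{Mk}(\mathcal H)$. Otherwise $\mathcal H=\mathcal D_j$, $A=X$ and $Z_j\notin\mathcal S$. Then $Y\notin\mathcal S$, by (iii) if $i=j$ and by (iv) if $i>j$. So the constraint follows from the Markov condition at $X$.

Now parametrize the Gaussian members of $\mathrm{Mk}(\mathcal H)$ by intercepts, edge coefficients and positive noise variances, and the discrete members by conditional probability tables. The parameter set is convex. The density is pointwise continuous in the parameters, so the measure is continuous in total variation, by Scheffé's lemma.

Each constraint says that certain polynomials in the parameters vanish: a minor of the covariance matrix, or the differences $p(a,b,s)p(s)-p(a,s)p(b,s)$. A constraint outside $I\mathcal H$ fails at some parameter, as just shown. It therefore fails at all but finitely many points of every segment ending there, so it fails on a dense open set. The intersection of these finitely many sets is dense, and its points give measures faithful to $\mathcal H$. ⊣

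## 7 Where Did the Work Go?

The original proof proceeds in rounds. Each round completes the graph on the non-isolated variables and selects another complete graph with the opposite arrow. It invokes the Verma–Pearl theorem to show that the two are equivalent, and the theorem of Chickering (2002) to connect them by covered edge reversals. It then attaches an isolated variable. Chickering's theorem is needed once more to turn the resulting sequence of graph operations into inclusions of patterns.

We keep the spare variables before $X$ and $Y$, and everything else after them, from start to finish. The inclusions are then inclusions of subgraphs. The only equivalence needed is the symmetry of equation $(*)$, which is a single covered edge reversal in the sense of Chickering (1995), verified by the chain rule. The only other fact needed about graphs is proposition 1. The argument uses no characterization of equivalence or inclusion, and no theorem about d-separation.

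The same arrangement explains the stronger conclusion. Because the rest of the graph is complete from the outset, the spare variables may depend arbitrarily on one another and on the remaining variables. And because each spare variable has two missing edges, one to $X$ and one to $Y$, it costs a consistent method two retractions.
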